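\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\bm{1}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bh}{\bm{h}}
\newcommand{\bp}{\bm{p}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{Fast and Feasible Online Linear Programming\\ with Unbounded Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

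\begin{abstract}
We give a one-pass algorithm for binary integer and online linear programs (LPs) with $n$ variables, $m$ constraints, a positive right-hand side, and unbounded coefficients of either sign. It solves no LP, has no parameters, and never violates a constraint. We analyze it under the stochastic input and random permutation models. For bounded data its regret is $O(\sqrt{n\log m})$, where Li, Sun and Ye obtained regret $O((m+\log n)\sqrt n)$ and violation $O(m\sqrt n)$. The same rate holds when the columns have only a bounded second moment. With no assumption at all on the positive entries of the constraint matrix, the regret is $O(\sqrt{mn})$. In particular, every packing LP with objective vector $\bm r$ is solved in random order to expected additive error $O(\sqrt m\,\|\bm r\|_2)$, with an absolute constant. These are cases of one bound that covers all moments of order $q\in(1,2]$. We prove a lower bound that matches it up to a factor logarithmic in the size of the negative entries, and up to an absolute constant for packing LPs. This answers the question of Li, Sun and Ye on inputs with unbounded support.
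\end{abstract}

\section{Introduction}

We study one-pass algorithms for the binary integer linear program
\begin{align}
\tag{ILP}\label{ILP} \max\ \ & \bm r^\top\bx\\
\text{s.t. }\ & \bm A\bx\le\bm b,\qquad \bx\in\{0,1\}^n,\nonumber
\end{align}
where $\bm r\in\R^n$, $\bm A=(\ba_1,\dots,\ba_n)\in\R^{m\times n}$ and $\bm b=n\bm d>\bm 0$. The columns $\bz_t=(r_t,\ba_t)$ arrive one at a time, either i.i.d.\ or in uniformly random order, and $x_t$ must be fixed on arrival. Li, Sun and Ye \cite{LSY} showed that one pass of dual subgradient descent has regret $O(m\sqrt n)$ in the first model and $O((m+\log n)\sqrt n)$ in the second, with constraint violation $O(m\sqrt n)$ in both. Their theorems need bounded data and, in the second model, general position. They asked how to handle unbounded support, and their experiments led them to suggest that light tails may be indispensable.

We remove both assumptions and the violation, and we determine the optimal regret. Fix $q\in(1,2]$. For a single random column $(r,\ba)$, let $\rho$, $\sigma$ and $\kappa$ bound the $L^q$ norms of $r^+$, $\max_i a_i^-/d_i$ and $\max_i a_i^+/d_i$. The value $\kappa=\infty$ is allowed. Put
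\begin{equation}\label{rate}
\begin{gathered}
k^*=\min\Big\{m,\ \max\Big\{1,\Big\lceil\frac{\kappa}{1+\sigma}\Big\rceil\Big\}\Big\},\qquad
\Gamma_k=k\Big(1+\log\frac mk\Big),\\
B(n)=\rho\,(1+\sigma)\,\Gamma_{k^*}^{\,1-1/q}\,n^{1/q}.
\end{gathered}
\end{equation}
Our main result, Theorem \ref{thm:main}, is a deterministic algorithm that knows only $n$ and $\bm b$, takes $O(mn)$ operations, and is always feasible. In both models, and for all valid $(q,\rho,\sigma,\kappa)$ at once, its regret is
\[
O\big(\log(2+\sigma)\,B(n)\big).
\]
Theorem \ref{thm:lower} shows that every feasible online algorithm has regret $\Omega(B(n))$. The hidden constants are absolute.

For \textbf{integer LP}, the result is a guarantee that does not involve the constraint matrix. Take any $\bm A\ge\bm 0$ and $\bm b>\bm 0$, and shuffle the columns. With $q=2$, $\sigma=0$ and $\kappa=\infty$, one pass returns a feasible binary vector whose expected value is within $O(\sqrt m\,\|\bm r^+\|_2)$ of the LP optimum. No large-capacity condition is needed, and a single column may use an entire budget.

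For \textbf{online LP}, the result identifies which tails matter. Under the assumptions of \cite{LSY} we may take $q=2$ and $k^*=1$, which gives regret $O(\sqrt{n\log(em)})$ and no violation. Second moments suffice for the same rate. Arbitrarily heavy tails in the positive entries of $\bm A$ only replace $\log(em)$ by $m$. The exponent of $n$ depends only on the tails of the rewards and of the negative entries.

\subsection{Related Literature}

The closest works are the LP-free algorithms. Gao, Ge, Sun and Ye \cite{GGSY} sharpened the random permutation bounds of \cite{LSY} to regret $O(m\log n+\sqrt n\log n+\sqrt{mn})$ and violation $O(m+\sqrt{mn})$. Balseiro, Lu and Mirrokni \cite{BLM} obtained feasible solutions with $O(\sqrt n)$ regret by dual mirror descent, for non-negative i.i.d.\ data. Chen et al.\ \cite{Chen} obtained $\tilde O(\sqrt n)$ regret with feasibility at every time, for signed i.i.d.\ data with random replenishment. Agrawal and Devanur \cite{AD} obtained $O(\sqrt{n\log m})$ regret and $\ell_\infty$ violation in random order, given a parameter that trades the objective against the constraints. All these results assume bounded data. In view of \cite{AD}, the rate $\sqrt{n\log m}$ for bounded data is not itself new. In that case our contribution is to reach it for signed data with exact feasibility and no side information.

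For packing LPs in random order, competitive ratio $1-\epsilon$ is achievable when each capacity is $\Omega(\epsilon^{-2}\log m)$ times the largest entry in its row \cite{KRTV,GM,AD}, and this condition is tight \cite{AWY}. One could handle arbitrary entries by first discarding the columns with some $a_{ij}>Kd_i$. For rewards in $[0,1]$ the resulting bound is of order $mn/K+\sqrt{nK\log m}$, which grows like $n^{2/3}$ at the best $K$. Rates below $\sqrt n$ are known under additional structure, such as non-degeneracy or finite support \cite{LY,Lyu,LZ}. We assume no such structure. The exponent $1/q$ is familiar from convex optimization with heavy-tailed gradients \cite{NY,ZC}. Here, however, the dual gradients $\bm d-\ba_tx_t$ are subject to no moment bound when $\kappa=\infty$. We know of no earlier minimax result for online LP with unbounded data.

Several of our tools have precedents. Greedy maximization of reward plus a potential is the drift-plus-penalty method \cite{Neely}. Prices that are nonlinear functions of inventory appear in \cite{KQ}, and barriers are used for online convex optimization in \cite{HM}. Comparing the current price with the LP on the unseen columns follows \cite{LSY}, and our comparison of sampling with and without replacement is Hoeffding's \cite{Hoef}. Doubling epochs and leave-one-out arguments are standard. The lower bound combines the hypercube of constraints from \cite{AWY} with a rare type of intermediate value, as in \cite{AWY,AG}. The main new steps are an estimate that bounds the curvature of a barrier by rewards rather than by consumption (Lemma \ref{lem:curv}), and a choice of reference slack that avoids a $\log n$ loss (Proposition \ref{prop:master}).

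\section{Integer Linear Program and Main Algorithm}

\subsection{Primal LP and Dual LP}

Dividing row $i$ by $d_i$, we assume from now on that $\bm d=\one$. Let $R_n^*$ be the optimal value of the relaxation of \eqref{ILP} to $\bx\in[0,1]^n$. For a distribution $\cQ$ of columns and $\bh\in\R^m$, define
\[
f_\cQ(\bp;\bh)=\bh^\top\bp+\E_\cQ\,(r-\ba^\top\bp)^+,\qquad
V_\cQ(\bh)=\inf_{\bp\ge\bm 0}f_\cQ(\bp;\bh).
\]
We identify a finite list of columns with its empirical distribution. By LP duality, $R_n^*=nV_{(\bz_1,\dots,\bz_n)}(\one)$. Taking $\bp=\bm 0$ shows that $V_\cQ(\bh)\le\E_\cQ r^+$. Throughout, $I(\cdot)$ is the indicator function, and $C,c$ are positive absolute constants that may change from line to line.

\subsection{Main Algorithm}

For $k\in\{1,\dots,m\}$ let $\alpha=\log(m/k)$. For $\bs>\bm 0$ define the barrier
\[
U(\bs)=-\frac1\alpha\log\Big(\frac1m\sum_{i=1}^m s_i^{-\alpha}\Big)\quad\text{if }k<m,
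\qquad
U(\bs)=\frac1m\sum_{i=1}^m\log s_i\quad\text{if }k=m.
\]
Set $U(\bs)=-\infty$ if some $s_i\le0$. As $k$ decreases from $m$ to $1$, $U$ moves from the logarithmic barrier to a smooth version of $\log\min_is_i$.

\begin{algorithm}[ht]
\caption{Online Barrier Algorithm}\label{alg:bar}
\begin{algorithmic}[1]
\State Input: $k\in\{1,\dots,m\}$ and $\gamma>0$. Initialize $\bs_0=\bm 0$.
\For{$t=1,2,\dots$}
\State Set $\bu_t=\bs_{t-1}+\one$ and $\theta_t=\gamma\sqrt t$.
\State Compute the charge $\pi_t=\theta_t\,[\,U(\bu_t)-U(\bu_t-\ba_t)\,]$.
\State Set $x_t=I(r_t>\pi_t)$ and $\bs_t=\bu_t-\ba_tx_t$.
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg:bar} releases one unit of each resource per period and charges a column for the slack that it removes. A column that does not fit has an infinite charge. Hence $\bs_t=t\one-\sum_{j\le t}\ba_jx_j>\bm 0$ for all $t\ge1$. Each step takes $O(m)$ operations, counting logarithms and powers as single operations. The analysis uses the dual prices
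\[
\bp_t=\theta_t\nabla U(\bu_t),\qquad P_t=\one^\top\bp_t,
\]
which are determined before $\bz_t$ is seen. Section \ref{sec:tune} chooses $k$ and $\gamma$ from the data.

\subsection{Performance Measures}

Write $R_N=\sum_{t\le N}r_tx_t$. Our algorithms are always feasible, so the only measure is the regret $\E[R_n^*-R_n]$. It also bounds the expected optimality gap for \eqref{ILP}.

For $q\in(1,2]$, $\rho>0$, $\sigma\ge0$ and $\kappa\in[0,\infty]$, let $\Xi=\Xi(q,\rho,\sigma,\kappa)$ be the family of distributions with
\[
\E\,(r^+)^q\le\rho^q,\qquad \E\|\ba^-\|_\infty^q\le\sigma^q,\qquad \E\|\ba^+\|_\infty^q\le\kappa^q .
\]
Let $k^*$, $\Gamma_k$ and $B(\cdot)$ be as in \eqref{rate}, and put $\lambda=3+\log(2+2\sigma)$. On $\{1,\dots,m\}$, $\Gamma_k\ge1$ is nondecreasing and $\Gamma_k/k$ is nonincreasing. Therefore doubling $\rho$, $\sigma$ and $\kappa$ increases $\lambda$ and $B(\cdot)$ by at most an absolute factor.

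\section{Stochastic Input Model}

\subsection{Assumption}

\begin{assumption}[Stochastic Input]\label{as:iid}
The columns are i.i.d.\ with an unknown distribution $\cP\in\Xi$.
\end{assumption}

Write $V=V_\cP(\one)$. Weak duality gives $\E R_n^*\le nV$, so it suffices to compete with $nV$.

\subsection{Algorithm Analyses}

We begin with an inequality that holds for every input sequence.

\begin{lemma}\label{lem:path}
For every $N\ge1$ and $\by>\bm 0$, Algorithm \ref{alg:bar} satisfies
\[
R_N+\theta_N\,[\,U(\bs_N/N)-U(\by)\,]\ \ge\ \sum_{t=1}^N\big[\bp_t^\top(\one-\by)+(r_t-\pi_t)^+\big]-3\theta_N .
\]
\end{lemma}
\begin{proof}See Section \ref{A:path}.\end{proof}

If $\pi_t$ were equal to $\ba_t^\top\bp_t$, each summand would be a sample of the dual objective with right-hand side $\one-\by$. To measure the difference, define for $\tau\ge0$, $\theta>0$ and a column $\bz=(r,\ba)$
\begin{equation}\label{err}
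\begin{aligned}
\ell(\bz)&=r^++4\tau\|\ba^-\|_\infty,\\
\cE_{k,\theta,\tau}(\bz)&=\ell(\bz)\min\Big\{1,\ \frac{2\Gamma_k}{\theta}\Big(\ell(\bz)+\frac{6\tau\|\ba\|_\infty}{k}\,I(k<m)\Big)\Big\}.
\end{aligned}
\end{equation}
We also set $\cE_{k,0,\tau}=\ell$. Then $\cE_{k,\theta,\tau}(\bz)$ is continuous and nonincreasing in $\theta\ge0$.

\begin{lemma}\label{lem:curv}
If $P_t\le2\tau$, then $(r_t-\pi_t)^+\ge(r_t-\ba_t^\top\bp_t)^+-\cE_{k,\theta_t,\tau}(\bz_t)$.
\end{lemma}

\begin{lemma}\label{lem:mom}
If $\cP\in\Xi$, $\tau\ge0$ and $\theta=(1+\tau/\rho)B(N)$, then $N\,\E_\cP\,\cE_{k^*,\theta,\tau}\le C\theta$.
\end{lemma}
\begin{proof}See Section \ref{A:curv} for both lemmas.\end{proof}

For $k=m$ the error \eqref{err} does not involve $\ba^+$. The reason is that prices are inversely proportional to slack. A packing column that is worth its price can therefore use at most a fraction $mr/\theta_t$ of any slack, however large its entries are.

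The next proposition does not assume independence, and we use it in both models. Let $\cP_t$ be the conditional law of $\bz_t$ given $\bz_1,\dots,\bz_{t-1}$.

\begin{proposition}\label{prop:master}
Suppose that each of $\bz_1,\dots,\bz_N$ has marginal law $\cP\in\Xi$. Run Algorithm \ref{alg:bar} with any $k$ and $\gamma$, and put $\theta=\gamma\sqrt N$. There is a deterministic $\bh\in[\frac12,1]^m$ such that, for every $\tau\ge0$,
\[
NV-\E R_N\le2\lambda\theta+4N\,\E_\cP\,\cE_{k,\theta,\tau}
+2\sum_{t=1}^N\E\big[V_\cP(\bh)-V_{\cP_t}(\bh)+(\E_{\cP_t}r^+-\tau)^+\big].
\]
\end{proposition}
\begin{proof}See Section \ref{A:master}.\end{proof}

The proof takes $\by$ proportional to the algorithm's own expected final slack. This makes the barrier term in Lemma \ref{lem:path} small. The cost of tightening the constraints by $\by$ is then at most half of the regret, and it can be absorbed on the left.

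\begin{theorem}\label{thm:iid}
Under Assumption \ref{as:iid}, Algorithm \ref{alg:bar} with $k=k^*$ and $\gamma=2B(n)/\sqrt n$ is feasible and satisfies, for all $m$ and $n$,
\[
\E[R_n^*-R_n]\le nV-\E R_n\le C\lambda B(n).
\]
\end{theorem}
\begin{proof}
Apply Proposition \ref{prop:master} and Lemma \ref{lem:mom} with $N=n$ and $\tau=\rho$. The sum over $t$ vanishes, since $\cP_t=\cP$ and $\E_\cP r^+\le\rho$.
\end{proof}

\section{Random Permutation Model}

\subsection{Assumption}

\begin{assumption}[Random Permutation]\label{as:rp}
The columns are a uniformly random ordering of a fixed list $\mathcal D$ of $n$ columns whose empirical distribution $\cP$ belongs to $\Xi$.
\end{assumption}

Now $R_n^*=nV$. The moments are averages over the data, so every instance of \eqref{ILP} belongs to some $\Xi$. We do not assume general position.

\subsection{Algorithm Analyses}

Here $\cP_t$ is uniform on the unseen columns. We need to know that a random sublist has nearly the same normalized LP value as the whole list. This follows from Theorem \ref{thm:iid}, because Algorithm \ref{alg:bar} constructs a good feasible solution for a sample.

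\begin{proposition}\label{prop:sample}
Let $S$ consist of $N$ columns drawn from $\mathcal D$ uniformly without replacement. For every fixed $\bh\in[\frac12,1]^m$,
\[
\E V_S(\bh)\ge V_\cP(\bh)-\frac{C\lambda B(N)}{N},\qquad
\E\,\big|\E_Sr^+-\E_\cP r^+\big|\le\frac{3B(N)}{N}.
\]
Both bounds also hold for an i.i.d.\ sample from any $\cP\in\Xi$.
\end{proposition}
\begin{proof}See Section \ref{A:sample}.\end{proof}

\begin{theorem}\label{thm:rp}
Under Assumption \ref{as:iid} or \ref{as:rp}, run Algorithm \ref{alg:bar} with any $k$ and $\gamma$. For all $N\le n$ and $\tau\ge0$, with $\theta=\gamma\sqrt N$,
\begin{equation}\label{oracle}
NV-\E R_N\le2\lambda\theta+4N\,\E_\cP\,\cE_{k,\theta,\tau}+2N(\E_\cP r^+-\tau)^++C\lambda B(N).
\end{equation}
In particular, the conclusion of Theorem \ref{thm:iid} holds under Assumption \ref{as:rp}.
\end{theorem}
\begin{proof}See Section \ref{A:sample}.\end{proof}

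\section{Parameter-Free Algorithm}\label{sec:tune}

The parameters in Theorem \ref{thm:iid} depend on moments that cannot be estimated reliably under our assumptions. Algorithm \ref{alg:tune} instead balances the first two terms of \eqref{oracle} on past data.

\begin{algorithm}[ht]
\caption{Self-Tuning Barrier Algorithm}\label{alg:tune}
\begin{algorithmic}[1]
\State Input: $n$. Form $n_0<\dots<n_K=n$ by $n_{i-1}=\lfloor n_i/2\rfloor$, stopping once the value is at most $3$.
\State Reject the first $n_0$ columns.
\For{$i=1,\dots,K$}
\State Set $n'=n_{i-1}$, $N=n_i-n'$, $J_1=\{1,\dots,\lfloor n'/2\rfloor\}$ and $J_2=\{1,\dots,n'\}\setminus J_1$.
\State Let $\tau$ be the average of $r_j^+$ over $j\in J_1$.
\State For each $k\le m$, find the unique root $\theta\ge0$ of $\theta=\sum_{j\in J_2}\cE_{k,\theta,\tau}(\bz_j)$.
\State Let $\hat\theta$ be the smallest of these roots, and $\hat k$ the smallest $k$ attaining it.
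\State If $\hat\theta=0$, reject the next $N$ columns.
\State Otherwise process them by a fresh run of Algorithm \ref{alg:bar} with $k=\hat k$ and $\gamma=\hat\theta/\sqrt N$.
\EndFor
\end{algorithmic}
\end{algorithm}

The next lemma shows that the tuned parameters also work for a column on which they were not tuned.

\begin{lemma}\label{lem:loo}
Fix $\tau\ge0$ and columns $(\bz_j)_{j\in J}$. Let $(k^{(j)},\theta^{(j)})$ be the output of Steps 6--7 with $J\setminus\{j\}$ in place of $J_2$. For any $k$ and $\theta>0$, put $F=\theta+\sum_{j\in J}\cE_{k,\theta,\tau}(\bz_j)$. Then
\[
\max_{j\in J}\theta^{(j)}\le F,\qquad
\sum_{j\in J}\cE_{k^{(j)},\theta^{(j)},\tau}(\bz_j)\le2F+2\max_{j\in J}\ell(\bz_j).
\]
\end{lemma}

\begin{theorem}[Main theorem]\label{thm:main}
On every input, Algorithm \ref{alg:tune} uses $O(mn)$ operations and satisfies $\sum_{j\le t}\ba_jx_j\le\frac tn\bm b$ for all $t\le n$. For all $m$ and $n$, and every $(q,\rho,\sigma,\kappa)$ for which Assumption \ref{as:iid} or \ref{as:rp} holds,
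\[
\E[R_n^*-R_n]\ \le\ C\log(2+\sigma)\;\rho\,(1+\sigma)\Big(k^*\log\frac{em}{k^*}\Big)^{1-1/q}n^{1/q}.
\]
\end{theorem}
\begin{proof}See Section \ref{A:tune} for the lemma and the theorem.\end{proof}

\section{Multi-dimensional Integer Linear Program}

Suppose that arrival $t$ offers finitely many options $(r_{tl},\ba_{tl})$, of which at most one may be taken. Algorithm \ref{alg:bar} then computes the charge $\pi_{tl}$ of each option and takes a maximizer of $r_{tl}-\pi_{tl}$ if the maximum is positive. In $\Xi$, in \eqref{err} and in Algorithm \ref{alg:tune}, replace each of $r^+$, $\|\ba^\pm\|_\infty$ and $\|\ba\|_\infty$ by its maximum over the options.

\begin{theorem}\label{thm:multi}
With these changes, the feasibility and regret guarantees of Theorems \ref{thm:iid}--\ref{thm:main} hold, with constants independent of the number of options.
\end{theorem}
\begin{proof}See Section \ref{A:multi}.\end{proof}

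\section{Lower Bound}

In this section an online algorithm may be randomized, may choose $x_t\in[0,1]$, and has unlimited computing power. Feasibility refers only to the final constraint $\bm A\bx\le\bm b$.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ such that the following hold for $m\ge3$.
\begin{itemize}
\item[(a)] Suppose that $\kappa\ge17(1+\sigma)$ and $B(n)\le c\rho n$. There is $\cP\in\Xi$ on which every feasible online algorithm, even one that knows $\cP$, has regret at least $cB(n)$ under Assumption \ref{as:iid}. Every such algorithm also has regret at least $cB(n)$ on some list satisfying Assumption \ref{as:rp}.
\item[(b)] Suppose that $n\ge C\log m$. In either model, every online algorithm has an instance with $\bm d=\one$ and all coefficients in $[0,32]$ on which
\[
\E\big[R_n^*-R_n+32\|(\bm A\bx-\bm b)^+\|_\infty\big]\ge c\sqrt{n\log m}.
\]
\end{itemize}
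\end{theorem}
\begin{proof}See Section \ref{A:lower}.\end{proof}

Rejecting everything has regret at most $\rho n$, so some condition like $B(n)\le c\rho n$ is necessary. For bounded $\sigma$, and in particular for packing LPs, the minimax regret in the range of part (a) is therefore $\Theta(B(n))$. Part (b) is a version of the lower bound of \cite{AWY}. We record it to show that allowing violation, as in \cite{LSY}, does not lead to a better rate.

\section{Algorithm Discussion}

\subsection{Sparse Data and Unknown Horizon}

For $q=2$ the value of $\gamma$ in Theorem \ref{thm:iid} does not depend on $n$, so Algorithm \ref{alg:bar} needs no horizon. For $k=m$ its charge is $\pi_t=-\frac{\theta_t}{m}\sum_i\log(1-a_{it}/u_{it})$, and $u_{it}$ equals $t$ minus the consumption so far. A step then touches only the nonzero entries of $\ba_t$.

\subsection{Heavier Tails}

The proof of Proposition \ref{prop:master} uses only the first moments of $r^+$ and $\|\ba^-\|_\infty$. Suppose that these are finite and that the input is i.i.d. With $k=m$, $\gamma=1$ and $\tau=\E r^+$, the regret is at most
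\[
O(\sqrt n)+4n\,\E\big[\ell\min\{1,2m\ell/\sqrt n\}\big]=o(n)
\]
by dominated convergence. Light tails are thus not needed for sublinear regret. On the other hand, the remark at the end of Section \ref{A:lower} shows that the negative entries cannot be left unrestricted, even when rewards are bounded. The truncated Cauchy inputs of \cite{LSY} have heavy tails in both the rewards and the negative entries, so the instability reported there is consistent with our bounds.

\subsection{Open Questions}

We do not know whether the factor $\log(2+\sigma)$ between Theorems \ref{thm:main} and \ref{thm:lower} can be removed. Our regret bounds hold in expectation, and their sharp high-probability form is open. We have not optimized the constants or run numerical experiments.

\appendix
\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{A\arabic{subsection}}

\subsection{Properties of the Barrier}

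The function $U$ is concave on the positive orthant. For $k=m$ this is clear, and for $k<m$ the function $-\alpha U$ is, up to a constant, a log-sum-exp of the convex functions $-\alpha\log s_i$. Also $U(\one)=0$ and $U(v\bu)=U(\bu)+\log v$ for scalars $v>0$. The gradient is
\[
\partial_iU(\bu)=\frac{w_i}{u_i},\qquad w_i=\frac{u_i^{-\alpha}}{\sum_lu_l^{-\alpha}},
\]
so $\nabla U(\bu)^\top\bu=1$. Concavity now gives, for all $\bu,\by>\bm 0$,
\begin{equation}\label{tan}
U(\by)-U(\bu)\le\nabla U(\bu)^\top\by-1 .
\end{equation}
Taking $\by=\one/(\one^\top\nabla U(\bu))$ yields
\begin{equation}\label{mass}
e^{-U(\bu)}\le\one^\top\nabla U(\bu).
\end{equation}

\subsection{Proof of Lemma \ref{lem:path}}\label{A:path}

\begin{proof}
For $t\ge1$ put
\[
\mu_t=\theta_t/t,\qquad \Phi_t=\theta_t[U(\bs_t/t)-U(\by)],\qquad \Psi_t=U(\bu_t/t)-U(\by).
\]
Set $\theta_0=\Phi_0=0$ and $\mu_0=\gamma$. Then $\mu_t\le\mu_{t-1}$ and $0\le\theta_t-\theta_{t-1}\le\mu_t$. The decision rule gives
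\begin{equation}\label{step}
r_tx_t+\Phi_t=(r_t-\pi_t)^++\theta_t\Psi_t .
\end{equation}
Since $\nabla U(\bu_t/t)=\bp_t/\mu_t$, inequality \eqref{tan} gives $\Psi_t\ge-\bp_t^\top\by/\mu_t$. Hence
\begin{equation}\label{step1}
(\theta_t-\theta_{t-1})\Psi_t\ge-\bp_t^\top\by .
\end{equation}
Next, $\bp_t^\top\bs_{t-1}=\theta_t-P_t$. For $t\ge2$, \eqref{tan} therefore gives
\[
U\Big(\frac{\bs_{t-1}}{t-1}\Big)-U\Big(\frac{\bu_t}{t}\Big)\le\frac{\theta_t-P_t}{\mu_t(t-1)}-1=\frac{1-P_t/\mu_t}{t-1}.
\]
Multiplying by $\theta_{t-1}$ and using $\mu_{t-1}\ge\mu_t$, we obtain
\begin{equation}\label{step2}
\theta_{t-1}\Psi_t\ge\Phi_{t-1}+P_t-\mu_{t-1}.
\end{equation}
This also holds for $t=1$, because $P_1=\gamma$. Substituting \eqref{step1} and \eqref{step2} into \eqref{step},
\[
r_tx_t+\Phi_t-\Phi_{t-1}\ge\bp_t^\top(\one-\by)+(r_t-\pi_t)^+-\mu_{t-1}.
\]
Sum over $t$ and use $\sum_{t\le N}\mu_{t-1}\le\gamma(1+2\sqrt N)\le3\theta_N$.
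\end{proof}

\subsection{Proofs of Lemmas \ref{lem:curv} and \ref{lem:mom}}\label{A:curv}

\begin{proof}[Proof of Lemma \ref{lem:curv}]
We drop the index $t$ and put $\beta=1+\alpha=\Gamma_k/k$. If $r\le\ba^\top\bp$, there is nothing to prove. Otherwise, since $\bp^\top\ba^-\le2\tau\|\ba^-\|_\infty$,
\begin{equation}\label{afford}
\sum_ip_i|a_i|=\ba^\top\bp+2\bp^\top\ba^-\le\ell,\qquad r-\ba^\top\bp\le\ell .
\end{equation}

Let $\xi_i=a_i/u_i$, so that $p_ia_i=\theta w_i\xi_i$. If $w_i\ge1/k$, then \eqref{afford} gives $|\xi_i|\le k\ell/\theta$. This covers every row when $k=m$. If $w_i<1/k$, then $k<m$ and
\[
u_i^{-\alpha}=mw_i\,e^{-\alpha U(\bu)}\le e^{\alpha}e^{-\alpha U(\bu)}.
\]
By \eqref{mass}, such a row has $1/u_i\le eP/\theta\le6\tau/\theta$. Combining the two cases,
\begin{equation}\label{xi}
2\beta\|\bm\xi\|_\infty\le\frac{2\Gamma_k}{\theta}\Big(\ell+\frac{6\tau\|\ba\|_\infty}{k}I(k<m)\Big).
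\end{equation}

If $2\beta\|\bm\xi\|_\infty\ge1$, then $\cE_{k,\theta,\tau}(\bz)=\ell$, and \eqref{afford} proves the claim. Assume that $2\beta\|\bm\xi\|_\infty<1$, and let $\varphi(\xi)=\int_0^\xi(1-v)^{-\beta}dv$. For $k<m$,
\[
\pi=\frac\theta\alpha\log\Big(1+\alpha\sum_iw_i\varphi(\xi_i)\Big)\le\theta\sum_iw_i\varphi(\xi_i).
\]
For $k=m$, $\pi$ equals the right-hand side. Bernoulli's inequality gives
\[
(1-v)^{-\beta}\le\frac1{1-\beta v}\le1+2\beta v\quad\Big(0\le v\le\frac1{2\beta}\Big),\qquad
(1-v)^{-\beta}\ge1+\beta v\quad(v\le0).
\]
Integrating, we get $\varphi(\xi_i)\le\xi_i+\beta\xi_i^2$. By \eqref{afford} and \eqref{xi},
\[
\pi\le\ba^\top\bp+\beta\|\bm\xi\|_\infty\sum_ip_i|a_i|\le\ba^\top\bp+\cE_{k,\theta,\tau}(\bz),
\]
which proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mom}]
Let $\Gamma=\Gamma_{k^*}$ and $L=2\ell+12\tau\|\ba\|_\infty I(k^*<m)/k^*$. If $k^*<m$, then $\kappa/k^*\le1+\sigma$. Minkowski's inequality gives
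\[
(\E L^q)^{1/q}\le2\rho+20\tau\sigma+12\tau(1+\sigma)\le32(\rho+\tau)(1+\sigma).
\]
Since $\min\{1,v\}\le v^{q-1}$ for $v\ge0$, we have $\cE_{k^*,\theta,\tau}\le L^q(\Gamma/\theta)^{q-1}$. Finally, $\theta^q=N\Gamma^{q-1}(\rho+\tau)^q(1+\sigma)^q$, so $N\,\E\,\cE_{k^*,\theta,\tau}\le32^q\theta$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:master}}\label{A:master}

\begin{proof}
We first check integrability. Since $\bu_t\ge\one$, we have $P_t\le\theta_t$. By concavity, $\pi_t\ge\ba_t^\top\bp_t\ge-\theta_t\|\ba_t^-\|_\infty$. Thus $|r_tx_t|$ and $(r_t-\pi_t)^+$ are at most $r_t^++\theta_t\|\ba_t^-\|_\infty$, which is integrable. Also $\bm 0<\bs_N\le N\one+\sum_t\ba_t^-$. Hence $\bar\bs=\E\bs_N/N$ satisfies $\bm 0<\bar\bs\le(1+\sigma)\one$. Set
\[
\epsilon=\frac1{2+2\sigma},\qquad \by=\epsilon\bar\bs,\qquad \bh=\one-\by\in[\tfrac12,1]^m .
\]

\textbf{The barrier term.} By homogeneity and \eqref{tan},
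\[
U(\bs_N/N)-U(\by)\le\log(1/\epsilon)+\nabla U(\bar\bs)^\top\bs_N/N-1 .
\]
The right-hand side has mean $\log(1/\epsilon)$. With $g_t=\bp_t^\top\bh+(r_t-\pi_t)^+$, Lemma \ref{lem:path} gives $\E R_N\ge\sum_t\E g_t-\lambda\theta$.

\textbf{One step.} If $P_t>2\tau$, then $g_t\ge\tau$. If $P_t\le2\tau$, Lemma \ref{lem:curv} applies. Since $\bp_t$ is determined by the past,
\[
\E\big[g_t+\cE_{k,\theta_t,\tau}(\bz_t)\mid\bz_1,\dots,\bz_{t-1}\big]\ge\min\{\tau,V_{\cP_t}(\bh)\}\ge V_{\cP_t}(\bh)-(\E_{\cP_t}r^+-\tau)^+ .
\]
Moreover, $\cE_{k,\theta_t,\tau}\le\sqrt{N/t}\;\cE_{k,\theta,\tau}$ and $\sum_{t\le N}\sqrt{N/t}\le2N$. Writing $W$ for the right-hand side of the proposition, we conclude that
\begin{equation}\label{half}
\E R_N\ge NV_\cP(\bh)-W/2 .
\end{equation}

\textbf{The cost of tightening.} For any fixed $\bp\ge\bm 0$,
\[
R_N=\sum_t(r_t-\ba_t^\top\bp)x_t+\bp^\top(N\one-\bs_N).
\]
Thus $\E R_N\le Nf_\cP(\bp;\one-\bar\bs)$, and in particular $\E R_N\le NV$. Since $f_\cP$ is affine in its second argument,
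\[
Nf_\cP(\bp;\bh)=(1-\epsilon)Nf_\cP(\bp;\one)+\epsilon Nf_\cP(\bp;\one-\bar\bs)\ge(1-\epsilon)NV+\epsilon\,\E R_N .
\]
Take the infimum over $\bp$ and substitute into \eqref{half}. This gives $(1-\epsilon)(NV-\E R_N)\le W/2$. As $\epsilon\le\frac12$, the proposition follows.
\end{proof}

\subsection{Proofs of Proposition \ref{prop:sample} and Theorem \ref{thm:rp}}\label{A:sample}

\begin{proof}[Proof of Proposition \ref{prop:sample}]
Let $S'$ be an i.i.d.\ sample of size $N$ from $\cP$. Dividing row $i$ by $h_i$ turns $\cP$ into a member of $\Xi(q,\rho,2\sigma,2\kappa)$. Apply Theorem \ref{thm:iid} to the rescaled sample. The output satisfies the constraints with right-hand side $N\bh$, so its value is at most $NV_{S'}(\bh)$. Therefore
\[
N\,\E V_{S'}(\bh)\ge NV_\cP(\bh)-C\lambda B(N).
\]

To pass to sampling without replacement, draw $S'$ as $N$ independent uniform indices of $\mathcal D$. Complete its set of distinct indices to an $N$-element set $S$, uniformly at random. The joint law of $(S',S)$ is invariant under relabeling the indices. Hence $S$ is a uniform $N$-element set, and given $S$, each draw in $S'$ is uniform on $S$. It follows that
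\[
V_S(\bh)=\inf_{\bp\ge\bm 0}\E[f_{S'}(\bp;\bh)\mid S]\ge\E[V_{S'}(\bh)\mid S].
\]
This proves the first bound.

For the second, put $T=\rho N^{1/q}$ and write $r^+=\min\{r^+,T\}+(r-T)^+$. With or without replacement, the sample mean of the first part has variance at most $T^{2-q}\rho^q/N=(T/N)^2$. The second part has mean at most $\rho^qT^{1-q}=T/N$. The expected absolute deviation is therefore at most $3T/N\le3B(N)/N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rp}]
Under Assumption \ref{as:iid}, \eqref{oracle} is immediate from Proposition \ref{prop:master}. Under Assumption \ref{as:rp}, $\cP_t$ is the empirical distribution of a uniform sublist of size $n-t+1\ge N-t+1$. The ratio $B(j)/j$ decreases in $j$. By Proposition \ref{prop:sample}, the $t$-th summand in Proposition \ref{prop:master} is thus at most
\[
(\E_\cP r^+-\tau)^++C\lambda\,\frac{B(N-t+1)}{N-t+1}.
\]
Since $\sum_{j\le N}B(j)/j\le qB(N)$, we obtain \eqref{oracle}. The last statement follows from Lemma \ref{lem:mom} with $N=n$ and $\tau=\rho$.
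\end{proof}

\subsection{Proofs of Lemma \ref{lem:loo} and Theorem \ref{thm:main}}\label{A:tune}

\begin{proof}[Proof of Lemma \ref{lem:loo}]
Since $F\ge\theta$, monotonicity gives $\sum_{i\in J\setminus\{j\}}\cE_{k,F,\tau}(\bz_i)\le F$. The root for this $k$ is therefore at most $F$, and so is $\theta^{(j)}$.

If some $\theta^{(j)}=0$, then $\ell$ vanishes on all the other columns, and the second claim follows from $\cE\le\ell$. Otherwise write
\[
\cE^{(j)}(\bz):=\cE_{k^{(j)},\theta^{(j)},\tau}(\bz)=\ell(\bz)\min\{1,\ \eta_j\ell(\bz)+\zeta_j\|\ba\|_\infty\}
\]
with scalars $\eta_j,\zeta_j\ge0$. Let $j'$ maximize $\eta_j$, and let $j''$ maximize $\zeta_j$. By subadditivity of $\min\{1,\cdot\}$, we have $\cE^{(j)}\le\cE^{(j')}+\cE^{(j'')}$ for every $j$. The equations that define the roots now give
\[
\sum_{j\notin\{j',j''\}}\cE^{(j)}(\bz_j)\le\sum_{j\ne j'}\cE^{(j')}(\bz_j)+\sum_{j\ne j''}\cE^{(j'')}(\bz_j)=\theta^{(j')}+\theta^{(j'')}\le2F .
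\]
Each of the at most two omitted terms is at most $\max_j\ell(\bz_j)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\textbf{Feasibility and running time.} The first $t$ steps of any epoch consume at most $t\one$. Adding over epochs gives feasibility at all times.

For tuning, we store the three numbers $r_j^+$, $\|\ba_j^-\|_\infty$ and $\|\ba_j\|_\infty$ for each column. The equation in Step 6 has the form $\theta=\sum_j\ell_j\min\{1,v_j/\theta\}$. Test the median of the breakpoints $v_j$ whose position relative to the root is still unknown, and merge the resolved half into two running sums. Repeating this locates the root between consecutive breakpoints in $O(N)$ operations, and there the equation is quadratic. An epoch therefore costs $O(mN)$ operations.

\textbf{One epoch.} Fix an epoch, and let $R'$ be its reward. We have $2\le n'\le n/2$ and $N\in\{n',n'+1\}$. Hence $|J_1|\ge N/4$, and $J=J_2\cup\{n'+1\}$ satisfies $N/4\le|J|\le N$.

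Let $\cQ=\cP_{n'+1}$. In both models $\cQ\le2\cP$ as measures, so $\cQ\in\Xi(q,2\rho,2\sigma,2\kappa)$. Given the first $n'$ columns, the remaining ones follow the same model with $\cQ$ in place of $\cP$, and $\hat k,\hat\theta,\tau$ are fixed. Apply \eqref{oracle} conditionally and take expectations:
\begin{equation}\label{epoch}
N\,\E V_\cQ(\one)-\E R'\le C\lambda\,\E\hat\theta+4N\,\E\,\cE_{\hat k,\hat\theta,\tau}(\bz_{n'+1})+2N\,\E|\E_\cQ r^+-\tau|+C\lambda B(N).
\end{equation}
The conditional inequality also holds when $\hat\theta=0$, because then $R'=0$ and $V_\cQ(\one)\le\E_\cQ\ell=\E_\cQ\cE_{\hat k,0,\tau}$.

Either $\cQ=\cP$, or $\cQ$ is a uniform sublist of size $n-n'\ge N$. Proposition \ref{prop:sample}, applied to this sublist and to $J_1$, gives
\[
N\,\E V_\cQ(\one)\ge NV-C\lambda B(N),\qquad N\,\E|\E_\cQ r^+-\tau|\le CB(N).
\]

Now condition only on the columns in $J_1$, and write $\E_1$ for the conditional expectation. This fixes $\tau$. The columns in $J$ are exchangeable, and each has conditional law at most $2\cP$. Define $F$ as in Lemma \ref{lem:loo}, with $k=k^*$ and $\theta=(1+\tau/\rho)B(N)$. Lemma \ref{lem:mom} gives $\E_1F\le C\theta$. Moreover,
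\[
\E_1\max_{j\in J}\ell(\bz_j)\le\Big(\E_1\sum_{j\in J}\ell(\bz_j)^q\Big)^{1/q}\le(2N)^{1/q}(\rho+4\tau\sigma)\le C\theta .
\]
The tuning rule is symmetric in its input, and $(\hat k,\hat\theta)=(k^{(n'+1)},\theta^{(n'+1)})$. By exchangeability and Lemma \ref{lem:loo}, $\E_1\hat\theta\le C\theta$ and
\[
|J|\;\E_1\,\cE_{\hat k,\hat\theta,\tau}(\bz_{n'+1})=\E_1\sum_{j\in J}\cE_{k^{(j)},\theta^{(j)},\tau}(\bz_j)\le C\theta .
\]
Since $\E\tau\le\rho$, we have $\E\theta\le2B(N)$. Substituting these bounds into \eqref{epoch} gives $NV-\E R'\le C\lambda B(N)$.

\textbf{All epochs.} Epoch $i$ has length at most $2^{i-K}n$, and $B(2^{i-K}n)\le2^{(i-K)/2}B(n)$. The initial rejections cost at most $3V\le3B(n)$. Summing gives $nV-\E R_n\le C\lambda B(n)$. Finally, $\E R_n^*\le nV$ and $\lambda\le C\log(2+\sigma)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:multi}}\label{A:multi}

\begin{proof}
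Replace $(r-\ba^\top\bp)^+$ by $\max_l(r_l-\ba_l^\top\bp)^+$ in $f_\cQ$. This is the dual objective of the multi-dimensional LP. Likewise replace $(r_t-\pi_t)^+$ by $\max_l(r_{tl}-\pi_{tl})^+$. Identity \eqref{step} still holds, and so does Lemma \ref{lem:path}. For Lemma \ref{lem:curv}, apply the one-option statement to an option maximizing $r_{tl}-\ba_{tl}^\top\bp_t$. The error \eqref{err} only increases when $r^+$, $\|\ba^-\|_\infty$ and $\|\ba\|_\infty$ are replaced by their maxima. The remaining proofs use a column only through these lemmas, these maxima and weak duality, so they apply unchanged.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{A:lower}

\begin{proof}
\textbf{The instance.} Take integers $k,D\ge1$ with $k2^D+1\le m$, and let $G=kD$. Let $M_0$ be a large absolute constant, and take a real $M\ge M_0$ with
\begin{equation}\label{cond}
(1+\sigma)(GM/n)^{1-1/q}\le\tfrac13 .
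\end{equation}
Put $H=\frac1{18}\big(\frac{n}{GM}\big)^{1/q}$ and $T=(1+\sigma)H$. Then \eqref{cond} implies $n\ge9GM$ and $18GMT\le n$.

There is a row $0$, with unit vector $\bm e_0$, and there are $k$ blocks of rows. The rows of block $i$ are indexed by $\omega\in\{0,1\}^D$, and $\one_i$ denotes their indicator vector. Any remaining rows are zero. All right-hand sides equal $n$. For each of the $G$ groups $g=(i,l)$, with $i\le k$ and $l\le D$, let $\bm v_g$ indicate the rows of block $i$ with $\omega_l=1$. The distribution $\cP$ has the following types, and puts its remaining mass on the zero column.
\begin{center}
\begin{tabular}{llll}
\toprule
Type & Probability & $r$ & $\ba$\\
\midrule
converter & $1/4$ & $16$ & $16\,\bm e_0$\\
filler of block $i$ & $1/(4k)$ & $32$ & $8k\,\one_i$\\
$\mathsf X_g$ & $M/n$ & $3H$ & $kT\,\bm v_g-3\sigma H\,\bm e_0$\\
$\mathsf Y_g$ & $M/n$ & $3H$ & $kT(\one_i-\bm v_g)-3\sigma H\,\bm e_0$\\
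$\mathsf Z_g$ & $\sqrt M/n$ & $2H$ & $kT\,\bm v_g-2\sigma H\,\bm e_0$\\
\bottomrule
\end{tabular}
\end{center}
Call the last three types special. Let $\cG_0$ be the event that there are at most $6GM$ special columns and at least $n/8$ converters. Let $\cG_i$ be the event that block $i$ has at most $6DM$ special columns and at least $n/(8k)$ fillers. By Chebyshev's inequality, $\cG_0\cap\cG_i$ fails with probability at most $5/M$ for each $i$.

Special columns have mass at most $6GM/n$ under $\cP$, and also under the empirical distribution on $\cG_0$. Since $3H(6GM/n)^{1/q}\le1$, both distributions belong to $\Xi(q,33,\sigma,17k(1+\sigma))$.

\textbf{Decomposing the regret.} For a feasible $\bx$, let $X_g,Y_g,Z_g$ be the accepted amounts of the special types of group $g$, and let $F_i$ be the accepted amount of fillers of block $i$. Row $0$ limits the reward from converters to
\[
n+\sigma H\sum_g(3X_g+3Y_g+2Z_g).
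\]
On $\cG_0$ this is at most $2n$, and there are enough converters to attain it. Define
\[
W_i(\bx)=32F_i+T\sum_{g\text{ in block }i}(3X_g+3Y_g+2Z_g),
\]
and let $W_i^*$ be its maximum subject to the rows of block $i$. On $\cG_0$ we have $\bm r^\top\bx\le n+\sum_iW_i(\bx)$ and $R_n^*=n+\sum_iW_i^*$. Each difference $W_i^*-W_i(\bx)$ is non-negative.

Maximizing over $\omega$, the rows of block $i$ are equivalent to
\[
8kF_i+kT\sum_{g\text{ in block }i}\max\{X_g+Z_g,\,Y_g\}\le n .
\]
Hence $W_i(\bx)\le4n/k+T\sum_{g\text{ in block }i}\phi(X_g,Y_g,Z_g)$, where
\[
\phi(X,Y,Z)=3X+3Y+2Z-4\max\{X+Z,\,Y\}.
\]
On $\cG_i$ all special columns of the block fit together, and fillers can take up the rest. Equality is then attainable for every choice of the special amounts. Let $\phi_g^*$ be the maximum of $\phi$ over the amounts available in group $g$, and put $\Delta_g=\phi_g^*-\phi(X_g,Y_g,Z_g)\ge0$. We have shown that
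\begin{equation}\label{decomp}
(R_n^*-\bm r^\top\bx)\,I(\cG_0)\ge T\sum_{g=(i,l)}\Delta_g\,I(\cG_0\cap\cG_i).
\end{equation}

\textbf{One group.} Fix $g$ and drop it from the notation. Let $N^X,N^Y,N^Z$ count the arrivals of its three types. A maximum is at least any weighted average, so $\phi\le2Y-Z$ and $\phi\le2X+Z$. There are two consequences.
\begin{itemize}
\item[(i)] If $N^X\ge N^Y$, then $\phi^*\ge\phi(N^Y,N^Y,0)=2N^Y$, so $\Delta\ge Z$.
\item[(ii)] If $N^Y\ge N^X+N^Z$, then $\phi^*\ge\phi(N^X,N^X+N^Z,N^Z)=2N^X+N^Z$, so $\Delta\ge N^Z-Z$.
\end{itemize}
Use subscript $1$ for the first $\lfloor n/2\rfloor$ periods and subscript $2$ for the rest. By Chebyshev's inequality, the event
\[
\mathcal A=\big\{|N_1^X-N_1^Y|\le2\sqrt M,\ \ \sqrt M/4\le N_1^Z\le\sqrt M\big\}
\]
has probability at least $\frac34-72/\sqrt M\ge\frac12$. Consider also
\[
\mathcal B_+=\{N_2^X-N_2^Y\ge2\sqrt M\},\qquad
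\mathcal B_-=\{N_2^Y-N_2^X-N_2^Z\ge3\sqrt M\}.
\]
Each concerns a sum of i.i.d.\ variables in $\{-1,0,1\}$, with total variance at least $M$ and mean at least $-\sqrt M$. By the Berry--Esseen theorem, both events have probability at least an absolute constant $c_1>0$ for all sufficiently large $M$.

Let $Z_1$ be the amount of type $\mathsf Z$ accepted in the first half, and suppose that $\mathcal A$ holds. If $Z_1\ge N_1^Z/2$ and $\mathcal B_+$ occurs, then (i) gives $\Delta\ge\sqrt M/8$. If $Z_1<N_1^Z/2$ and $\mathcal B_-$ occurs, then (ii) gives the same bound. The arrivals in the second half are independent of $\mathcal A$, $N_1^Z$ and $Z_1$. So $\Delta\ge\sqrt M/8$ with probability at least $c_1/2$. Choose $M_0$ so that also $5/M_0\le c_1/4$. Then \eqref{decomp} yields
\begin{equation}\label{lb}
\E\big[(R_n^*-R_n)I(\cG_0)\big]\ge\frac{c_1}{32}\,GT\sqrt M=c\,(1+\sigma)\,G^{1-1/q}n^{1/q}M^{1/2-1/q}.
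\end{equation}

\textbf{Part (a).} By scaling the rewards we may assume that $\rho=33$. Take $M=M_0$ and
\[
k=\min\Big\{\Big\lfloor\frac{\kappa}{17(1+\sigma)}\Big\rfloor,\ \Big\lfloor\frac{m-1}2\Big\rfloor\Big\},\qquad
D=\Big\lfloor\log_2\frac{m-1}k\Big\rfloor .
\]
Then $k^*/68\le k\le k^*$ and $D\ge1$, so $G$ is within absolute factors of $\Gamma_{k^*}$. For small enough $c$, the hypothesis $B(n)\le c\rho n$ implies \eqref{cond}. Now \eqref{lb} proves the i.i.d.\ bound, since the regret is non-negative outside $\cG_0$.

The event $\cG_0$ depends only on the multiset of columns, and given this multiset the order is uniform. By \eqref{lb}, some multiset in $\cG_0$ has conditional regret at least $cB(n)$. Its empirical distribution belongs to $\Xi$.

\textbf{Part (b).} Take $q=2$, $\sigma=0$, $k=1$, $D=\lfloor\log_2(m-1)\rfloor$ and $M=n/(9D)$. Then \eqref{cond} holds, $T=H=\frac16$, and all coefficients lie in $[0,32]$.

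For $\bx\in[0,1]^n$ let $v=\|(\bm A\bx-\bm b)^+\|_\infty$. The vector $\bx/(1+v/n)$ is feasible and $\bm r^\top\bx\le32n$, so $R_n^*-\bm r^\top\bx+32v\ge0$ always. Raising the right-hand sides by $v$ raises the above bounds on the converter and filler rewards by $v$ and $4v$. Hence \eqref{decomp} and \eqref{lb} hold with $32v$ added to the regret. This gives the bound $c\sqrt{nD}$ for i.i.d.\ input. Conditioning on the multiset gives it for random permutations.
\end{proof}

\paragraph{Remark.} Take $\sigma=1$, and move the reward of each special column into row $0$. That is, give it reward $0$ and row-$0$ entry $-3T$ or $-2T$. The converter limit is still at most $2n$ on $\cG_0$, and $W_i$ is unchanged, so \eqref{lb} still holds. Thus regret $\Omega(n^{1/q})$ is unavoidable even when the rewards lie in $[0,32]$ and $\E\|\ba^-\|_\infty^q\le2^q$.

\end{document}
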